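# The Minimax Cost of Not Knowing Which Instruments Are Valid: Independent Instruments with a Balanced First Stage

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that at least $\gamma$ of $K$ candidate instruments are valid, and that the others act on the outcome through an unknown function. The multiply robust g-estimators of Sun, Liu and Tchetgen Tchetgen use only interactions of order above $K-\gamma$, and their efficiency bound can be exponentially large in $K$. We determine, up to a factor $K^{o(1)}$, the precision attainable by any procedure.

We assume independent binary instruments with a known law, a bounded effect and bounded conditional second moments. The first stage is known, and its coefficients of a given order have comparable magnitudes. If $\gamma\le K/2$, interactions must also explain a fixed share of its variance. Let $w_d$ be the exposure variance explained at order $d$. For every $1\le\gamma\le K$, and sample sizes $n$ above a polynomial in $K/\sum_dw_d$, the minimax squared error is $K^{o(1)}/(nI_\gamma)$, where

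$$I_\gamma=\sum_{d=1}^K\frac{\min(1,d\gamma/K)^2}{1+\min(\gamma,K-\gamma)(1-\gamma/K)^d}\,w_d .$$

Interactions of order $(K/\gamma)\log K$ are therefore nearly as useful as valid instruments. The upper bound is attained by a confidence set with finite-sample coverage. The lower bound rests on a dimension-free cumulant matching inequality.

## 1 Introduction

In Mendelian randomization, genetic variants serve as instrumental variables for an exposure. Some variants are likely to reach the outcome by other routes, and the analyst seldom knows which. In linear models this difficulty is commonly addressed through a majority or plurality rule (Han, 2008; Kang et al., 2016; Guo et al., 2018). Kang et al. (2022) and Guo (2023) give uniformly valid confidence intervals, and Kang et al. (2024) review the subject.

Our starting point is Sun, Liu and Tchetgen Tchetgen (2023). They assume that at least $\gamma$ of $K$ candidates are valid and leave the joint effect of the rest unrestricted. For independent candidates, a centred product of more than $K-\gamma$ of them is a valid instrument under every admissible configuration. They derive the efficiency bound for regular estimators based on these products, and interpret it as the cost of robustness. This cost can be prohibitive. With 100 variants of which half are valid, every interaction of order 50 or less is discarded.

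We ask how much of this cost belongs to the model itself. Theorem 1 gives the answer, up to a factor $K^{o(1)}$, under the conditions listed in the abstract. It has three consequences in that setting.

1. The order at which interactions regain essentially their full value is at most $(K/\gamma)\log K$. When half the candidates are valid it is about $\log_2K$, compared with the order $K/2+1$ needed for exact validity.
2. Lower orders contribute with an explicit discount, whose exponent no procedure can improve.
3. The minimax cost is polynomial in $K$ even when the regular bound is exponential. Consider a liability threshold exposure with equal effects, heritability $\rho^2$ and invalid fraction $p$. The cost is $K^{\theta+o(1)}$ with $\theta=\min(1,\log\rho^2/\log p)$.

To our knowledge, matching upper and lower bounds over all procedures have not previously been given for this model with interactions of all orders.

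## 2 Preliminaries

### 2.1 Data and notation

We observe $n$ independent copies of $(Y,A,Z)$, where $Y$ is the outcome, $A$ is the exposure and $Z\in\{0,1\}^K$ with $K\ge2$. Write $m(Z)=E(A\mid Z)$ and $\mu_k=E(Z_k)$. Fix a constant $B\ge2$.

**Assumption 1.** The $Z_k$ are independent with $1/B\le\mu_k\le1-1/B$. Moreover $E(A^2\mid Z)\le1$ and $\operatorname{var}(m)>0$.

For $T\subseteq[K]=\{1,\dots,K\}$, let

$$\phi_T=\prod_{k\in T}\frac{Z_k-\mu_k}{\{\mu_k(1-\mu_k)\}^{1/2}},\qquad m_T=E(A\phi_T),\qquad w_d=\sum_{|T|=d}m_T^2 .$$

The $\phi_T$ form an orthonormal basis for functions of $Z$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The operator $Q_\alpha f=f-E(f\mid Z_{-\alpha})$ is the projection onto

$$\mathbb H(\alpha)=\operatorname{span}\{\phi_T:T\cap\alpha\neq\emptyset\}.$$

For vectors and tensors, $|\cdot|$ is the Euclidean norm of the entries. For matrices, $|\cdot|_{\rm op}$ is the operator norm. Throughout,

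$$v=\gamma/K,\qquad p=1-v,\qquad N=\min(\gamma,K-\gamma).$$

### 2.2 Causal model

Following Sun et al. (2023), the potential outcomes satisfy $Y(a',z)-Y(a,0)=\beta(a'-a)+\psi(z)$. The candidates in $\alpha$ are valid if neither $\psi(Z)$ nor $E\{Y(0,0)\mid Z\}$ depends on $Z_\alpha$. This implies the observed data restriction

$$\mathcal M(\alpha):\qquad E(Y-\beta A\mid Z)=E(Y-\beta A\mid Z_{-\alpha}).$$

Conversely, every law satisfying $\mathcal M(\alpha)$ arises from such potential outcomes: take $Y(a,z)=Y+\beta(a-A)$.

**Definition 1.** Fix the law of $(A,Z)$. Let $\mathcal P_\gamma$ consist of the pairs $(P,\beta)$ for which $P$ has this marginal, $E(Y^2\mid Z)\le1$, $|\beta|\le1$, and $\mathcal M(\alpha)$ holds for some $\alpha$ of size $\gamma$. The minimax error is

$$r_n=\inf\Big\{r:\ \text{some estimator has }\sup_{(P,\beta)\in\mathcal P_\gamma}P(|\hat\beta-\beta|>r)\le0.05\Big\}.$$

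Thus $r_n$ is also the smallest half-length of a fixed-length 95% confidence interval that is valid uniformly over the model.

### 2.3 Prior work on efficiency and minimax estimation

Sun et al. (2023) use instruments in $\bigcap_{|\alpha|=\gamma}\mathbb H(\alpha)$, the span of the $\phi_T$ with $|T|>K-\gamma$. Where $Y-\beta A$ has conditional mean zero and constant conditional variance $\sigma^2$, their bound is

$$\mathcal V_\gamma=\sigma^2\Big/\sum_{d>K-\gamma}w_d. \tag{1}$$

Chen and Cui (2026) use a similar projection for average treatment effects. Zhang et al. (2025) use low-order interactions, which are valid in their model because the violations are assumed additive.

For an additive first stage, the problem is closely related to estimating a Gaussian location under mean-shift contamination. Kotekal and Gao (2024) obtain the sharp rate for that problem, including logarithms. The exponent in our $d=1$ term agrees with theirs.

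Our model is a union of convex sets. Cai and Low (2004) show that linear procedures can be far from minimax on such unions, and Juditsky and Nemirovski (2020) construct estimators from pairwise comparisons. These general results leave a gap in squared error of the order of the logarithm of the number of sets. Here that gap is $\log\binom K\gamma$, which can be of order $K$. Theorem 1 locates the minimax error within it.

## 3 Minimax estimation with invalid instruments

### 3.1 Framework

The cost of robustness depends on how the first stage is spread over the candidates. For example, if $m$ involves only $K-\gamma$ of them, then $\beta$ is not identified. We study first stages in which no candidates are singled out.

**Assumption 2** (balance). For every $d\ge1$ and every $T$ of size $d$,

$$B^{-1}w_d\Big/\binom Kd\le m_T^2\le B\,w_d\Big/\binom Kd .$$

This places no restriction on the signs of the coefficients or on the relative strength of different orders. It holds whenever the instruments are identically distributed and $m$ is a function of their sum.

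### 3.2 The minimax bound

Define

$$\lambda_d=\frac{\min(1,dv)^2}{1+Np^d},\qquad I_\gamma=\sum_{d=1}^K\lambda_dw_d .$$

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, and let $1\le\gamma\le K$.

(a) If $\gamma>K/2$ or $w_1\le B\sum_{d\ge2}w_d$, then for every $n$,

$$r_n^2\le\frac{C\log K}{nI_\gamma},$$

where $C$ depends only on $B$.

(b) For every $\epsilon>0$ there is a constant $C'=C'(\epsilon,B)$ such that

$$r_n^2\ge\frac{K^{-\epsilon}}{nI_\gamma}$$

whenever $K\ge C'$ and $n\ge\{K/\operatorname{var}(m)\}^{C'}$.

The regular bound (1) gives order $d$ the weight $1(d>K-\gamma)$. The minimax bound gives it the weight $\lambda_d$, which increases with $d$ and is always at least $1/(2K^2)$. For $K\ge3$, it is at least $1/2$ once $d\ge(K/\gamma)\log K$.

Each part of $\lambda_d$ has a simple meaning. For $d\ge2$, the numerator is, up to constants, the worst-case share of order-$d$ terms that are valid under both of two rival choices of the valid set. In the denominator, $p^d$ bounds the share of terms that can be contaminated. The factor $N$ is, up to a logarithm, the entropy of the unknown valid set.

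### 3.3 G-estimation via pairs of models

For each pair of sets $\alpha,\alpha'$ of size $\gamma$, choose an instrument $h_{\alpha\alpha'}\in\mathbb H(\alpha)\cap\mathbb H(\alpha')$. Let $F$ be the number of distinct functions chosen. Also choose one function $h^\circ$, which need not be valid under any model. Its moment is estimated only once, so the penalty for searching over models falls only on the differences $h_{\alpha\alpha'}-h^\circ$.

For $V\in\{Y,A\}$, let $\hat E_t(f;V)$ be the sample mean of $f(Z)V$ after clipping each term at $\pm\|f\|(n/t)^{1/2}$. Given $\eta\in(0,1)$, put $t_0=\log(8/\eta)$, $t_1=\log(8F/\eta)$ and

$$\hat V_{\alpha\alpha'}=\hat E_{t_0}(h^\circ;V)+\hat E_{t_1}(h_{\alpha\alpha'}-h^\circ;V),$$

$$e_{\alpha\alpha'}=4n^{-1/2}\big(t_0^{1/2}\|h^\circ\|+t_1^{1/2}\|h_{\alpha\alpha'}-h^\circ\|\big).$$

The confidence set is

$$\hat{\mathcal C}=\bigcup_\alpha\bigcap_{\alpha'}\big\{b\in[-1,1]:\ |\hat Y_{\alpha\alpha'}-b\hat A_{\alpha\alpha'}|\le2e_{\alpha\alpha'}\big\}.$$

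**Proposition 1.** Under Assumption 1, for every $n$ and every $(P,\beta)\in\mathcal P_\gamma$, with probability at least $1-\eta$ we have $\beta\in\hat{\mathcal C}$ and

$$\sup_{b\in\hat{\mathcal C}}|b-\beta|\le\max_{\alpha,\alpha'}\frac{4e_{\alpha\alpha'}}{|\langle h_{\alpha\alpha'},m\rangle|}.$$

A ratio with zero denominator is read as infinite.

Coverage requires neither balance nor relevance. The main choice used for Theorem 1(a) is

$$h=\sum_{T\ne\emptyset}\frac{m_T\phi_T}{1+Np^{|T|}},\qquad h_{\alpha\alpha'}=Q_\alpha Q_{\alpha'}h,\qquad h^\circ=\sum_{T\neq\emptyset:\,p^{|T|}<1/4}\frac{m_T\phi_T}{1+Np^{|T|}}. \tag{2}$$

### 3.4 Lower bounds via cumulant matching

A standard lower bound technique matches the moments of two priors (Lepski et al., 1999) and then works one coordinate at a time. The second step is unavailable here, because each instrument enters many interactions. We use the following inequality, which allows arbitrary dependence.

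**Theorem 2.** Let $x$ be a standard normal vector. Let $\Theta_t(x)\in\mathbb R^n$, $0\le t\le1$, be continuously differentiable in $(t,x)$. Suppose that $\Theta_t$, its $t$-derivative $\dot\Theta_t$ and its Jacobian $\nabla\Theta_t$ in $x$ are bounded. Let $\kappa_{j,t}$ be the $j$th cumulant tensor of $\Theta_t(x)$. Let $P_t$ be the law of $\Theta_t(x)+\xi$, with $\xi$ an independent standard normal vector. Then for every integer $L\ge1$, with $s=2L+2$,

$$\operatorname{TV}(P_0,P_1)\le C_L\int_0^1\Big\{\sum_{j=1}^L|\dot\kappa_{j,t}|+\big(E|\nabla\Theta_t|_{\rm op}^{s}\big)^{L/s}\big(E|\dot\Theta_t|^{s}\big)^{1/s}\Big\}dt,$$

where $C_L$ depends only on $L$.

The proof uses the expansion of cumulants by repeated Gaussian integration by parts, as in Nourdin and Peccati (2010).

To apply the theorem, we add independent copies of a random direct effect with weights $c_1,\dots,c_L$. The $j$th cumulant of the sum is proportional to $\sum_rc_r^j$. Changing the first power sum while fixing the others therefore imitates a change in $\beta$. Independent copies would need too many invalid instruments, so we modify them to share almost the same invalid set, with a negligible change in their low-order cumulants.

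## 4 An application to a liability threshold exposure

Let the $Z_k$ be independent Bernoulli variables with a common mean, and set

$$X=K^{-1/2}\sum_k\phi_{\{k\}},\qquad A=1\{\rho X+(1-\rho^2)^{1/2}\varepsilon>\tau\}.$$

Here $\varepsilon$ is standard normal, independent of $Z$, and may confound the outcome. The common mean, the heritability $\rho^2\in(0,1)$ and the threshold $\tau$ are fixed as $K\to\infty$.

**Corollary 1.** In each regime below, for every $\epsilon>0$ there is a constant $C$ such that

$$K^{\theta-\epsilon}\le nr_n^2\le K^{\theta+\epsilon}$$

for all large $K$ and all $n\ge K^C$.

| Regime | Exponent $\theta$ |
|---|---|
| $K-\gamma=K^{a+o(1)}$, $0\le a<1$ | $0$ |
| $1-\gamma/K\to p_0\in(0,1)$ | $\min(1,\ \log\rho^2/\log p_0)$ |
| $\gamma=K^{a+o(1)}$, $0\le a<1$ | $2-a$ |

In contrast, the bound (1) satisfies $\mathcal V_\gamma\ge c\sigma^2e^{c(K-\gamma)}$ for some $c>0$.

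For example, with heritability one half and a quarter of the instruments invalid, $nr_n^2$ grows as $K^{1/2+o(1)}$. Main effects are discounted by a factor of order $K$, and exactly valid interactions are exponentially weak. The best precision comes from interactions of order about $\log_4K$.

## 5 Extension to an unknown first stage

The instruments (2) depend on $m$. For a symmetric first stage they can be estimated.

**Proposition 2.** Suppose that the conditions of Theorem 1(a) hold and that $m_T$ depends only on $|T|$. There is an estimator that uses the law of $Z$, but not $m$, and attains the bound of Theorem 1(a) whenever $n\ge CK/I_\gamma$. The constants depend only on $B$.

## 6 Discussion

There is no conflict between Theorem 1 and (1). Moment conditions that hold throughout the union model also hold for every sum of admissible direct effects. They therefore protect against all functions of degree at most $K-\gamma$, which is a much larger class. Uniformly valid inference does not require this extra protection.

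Several limitations remain. The bounds differ by a factor $K^{o(1)}$, and we make no claim about constants at moderate $K$. The confidence set involves a search over subsets, and we do not know whether a polynomial-time method attains the same rate. When $\gamma\le K/2$ and interactions explain a vanishing share of the first stage, the lower bound holds but we do not claim that it is sharp. Sharp rates for unbalanced first stages and for dependent instruments are also left open.

---

# Supplementary Material

## Proof of Proposition 1

For $V\in\{Y,A\}$ we have $E(f^2V^2)\le\|f\|^2$. Clipping therefore introduces a bias of at most $\|f\|(t/n)^{1/2}$. Bernstein's inequality then gives

$$P\big\{|\hat E_t(f;V)-E(fV)|>4\|f\|(t/n)^{1/2}\big\}\le2e^{-t}.$$

By a union bound, with probability at least $1-\eta$,

$$|\hat V_{\alpha\alpha'}-E(h_{\alpha\alpha'}V)|\le e_{\alpha\alpha'}$$

for all pairs and both choices of $V$. Work on this event, and let $\mathcal M(\alpha^*)$ hold.

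Since $h_{\alpha^*\alpha'}\in\mathbb H(\alpha^*)$, we have $E\{h_{\alpha^*\alpha'}(Y-\beta A)\}=0$ for every $\alpha'$. Hence $\beta\in\hat{\mathcal C}$.

If $b$ belongs to $\hat{\mathcal C}$ through the set $\alpha$, take $\alpha'=\alpha^*$. Then

$$|\beta-b|\,|\langle h_{\alpha\alpha^*},m\rangle|=|E\{h_{\alpha\alpha^*}(Y-bA)\}|\le4e_{\alpha\alpha^*}.\qquad\blacksquare$$

## Proof of Theorem 1(a)

Take $\eta=0.05$ and the instruments (2). Let the estimator be the smallest point of $\hat{\mathcal C}$, or zero if that set is empty. Fix $\alpha,\alpha'$ and write $a_d=(1+Np^d)^{-1}$. Let $u_d$ be the sum of $m_T^2$ over the sets of size $d$ that meet both $\alpha$ and $\alpha'$. Then

$$\Delta:=\langle h_{\alpha\alpha'},m\rangle=\sum_da_du_d .$$

Call $d$ high if $p^d<1/4$, and low otherwise. A uniform $d$-set misses $\alpha$ with probability at most $p^d$. For high $d$, Assumption 2 therefore gives

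$$w_d-u_d\le2Bp^dw_d,\qquad u_d\ge w_d/(2B).$$

It follows that $\|h^\circ\|^2\le2B\Delta$. Since $Na_dp^d\le1$, we also have

$$N\|h_{\alpha\alpha'}-h^\circ\|^2=\sum_{\rm low}Na_d^2u_d+\sum_{\rm high}Na_d^2(w_d-u_d)\le(4+4B^2)\Delta .$$

If $N\ge1$, then $F\le K^{2N}$ and $t_1\le CN\log K$. If $N=0$, then $h_{\alpha\alpha'}=h^\circ$. In both cases

$$e_{\alpha\alpha'}^2\le C\Delta(\log K)/n. \tag{S1}$$

Proposition 1 gives $r_n^2\le C\log K/(n\min_{\alpha,\alpha'}\Delta)$.

For $d\ge2$, generate a uniform $d$-set by making $d$ independent uniform draws and completing their range at random. Require the first $\lfloor d/2\rfloor$ draws to meet $\alpha$, and the next $\lfloor d/2\rfloor$ to meet $\alpha'$. This shows that the set meets both with probability at least

$$(1-e^{-dv/3})^2\ge c\min(1,dv)^2.$$

Hence $\Delta\ge c\sum_{d\ge2}\lambda_dw_d$. It remains to account for $\lambda_1w_1$.

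- If $w_1\le B\sum_{d\ge2}w_d$, monotonicity of $\lambda_d$ gives $\lambda_1w_1\le B\sum_{d\ge2}\lambda_dw_d$. Thus $\Delta\ge cI_\gamma$.
- If $v\ge3/4$, then $|\alpha\cap\alpha'|\ge K/2$ and $u_1\ge w_1/(2B)$. Again $\Delta\ge cI_\gamma$.
- If $1/2<v<3/4$, consider also the choice $h^\circ=0$ and $h_{\alpha\alpha'}=\phi_{\{k\}}$, where $k=\min(\alpha\cap\alpha')$. Now $F\le K$ and $m_{\{k\}}^2\ge w_1/(BK)$, so $r_n^2\le CK\log K/(nw_1)$. Since $\lambda_1\le16/K$, the better of the two choices gives the result. $\blacksquare$

## Proof of Theorem 2

Fix $t$ and drop it from the notation. Let $y$ be an independent copy of $x$. For bounded tensor-valued functions $\Gamma$ and $H$, where $H$ has bounded continuous derivatives,

$$E\langle\Gamma,H\rangle-\langle E\Gamma,EH\rangle=\int_0^{\pi/2}E\langle\Gamma(x\cos u+y\sin u),\nabla H(x)y\rangle\,du. \tag{S2}$$

To verify this, write the left side as $E\langle\Gamma(x),H(x)-H(y)\rangle$. Integrate the derivative of $H$ along $x\cos u+y\sin u$, and use the rotation invariance of $(x,y)$.

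Define $\Gamma_0=\dot\Theta$ and

$$\Gamma_{j+1}(x)=\int_0^{\pi/2}E_y\{\Gamma_j(x\cos u+y\sin u)\otimes\nabla\Theta(x)y\}\,du .$$

For smooth $\Psi:\mathbb R^n\to\mathbb R$, applying (S2) $L$ times gives

$$\frac d{dt}E\Psi(\Theta)=\sum_{j=1}^L\langle E\Gamma_{j-1},E\nabla^j\Psi(\Theta)\rangle+E\langle\Gamma_L,\nabla^{L+1}\Psi(\Theta)\rangle. \tag{S3}$$

First take $\Psi(\cdot)=\exp\langle z,\cdot\rangle$ and divide by $E\Psi(\Theta)$. Comparing Taylor coefficients at $z=0$ shows that the symmetrization of $E\Gamma_{j-1}$ equals $\dot\kappa_j/j!$ for $j\le L$.

Next, the coordinates of $y$ are orthonormal, so Bessel's inequality gives

$$|\Gamma_{j+1}(x)|\le|\nabla\Theta(x)|_{\rm op}\int_0^{\pi/2}\{E_y|\Gamma_j(x\cos u+y\sin u)|^2\}^{1/2}du .$$

For $j\le L$ we have $s/(j+1)\ge2$. The inequalities of Hölder, Minkowski and Jensen then yield, by induction,

$$\big(E|\Gamma_j|^{s/(j+1)}\big)^{(j+1)/s}\le(\pi/2)^j\big(E|\nabla\Theta|_{\rm op}^s\big)^{j/s}\big(E|\dot\Theta|^s\big)^{1/s}.$$

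Finally take $\Psi(z)=P(z+\xi\in\mathcal E)$ for a Borel set $\mathcal E$. Then $\nabla^j\Psi(z)=E\{1_{\mathcal E}(z+\xi)\mathrm{He}_j(\xi)\}$, where $\mathrm{He}_j$ is the Hermite tensor. For a symmetric tensor $H$ we have $E\langle\mathrm{He}_j(\xi),H\rangle^2=j!\,|H|^2$. Hence $|\nabla^j\Psi|\le(j!)^{1/2}$ everywhere.

Substitute these bounds in (S3), integrate over $t$, and take the supremum over $\mathcal E$. $\blacksquare$

## Proof of Theorem 1(b)

Fix $0<\epsilon<1/2$ and put

$$M=\lceil1/\epsilon\rceil+1,\quad L=\lceil4/\epsilon\rceil,\quad\ell=\lceil6L/\epsilon\rceil,\quad R=\frac K{\operatorname{var}(m)},\quad\delta^2=\frac{K^{-5\epsilon}}{nI_\gamma}.$$

We prove $r_n\ge\delta/2$, which suffices because $\epsilon$ is arbitrary.

Constants $c,C$ depend only on $\epsilon$ and $B$. The symbol $\Lambda$ denotes any quantity bounded by $C(\log K)^C$. Limits are as $K\to\infty$, uniformly in the other parameters. The exponent in $n\ge R^{C'}$ is chosen last, so that each term $R^Cn^{-1/2}$ below is at most $1/K$. Since $\lambda_d\ge1/(2K^2)$, we have $n\delta^2\le2R^2$ and $\delta=o(1)$.

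### Step 1. Two pools of candidates

Define sets $W_0,W_1$ of common size $J$, and a number $q$, as follows.

- **Case A**, $v>1/(2M)$. Take $W_0=W_1=[K]$ and $q=p$.
- **Case B**, $v\le1/(2M)$. Take disjoint $W_0,W_1$ of size $J=M\gamma$, and $q=1-1/M$.

In both cases $(1-q)J=\gamma$, $qJ\ge N$ and $q\le1-1/(2M)$. Write $W=W_0\cup W_1$ and $Q_i=Q_{W_i}$.

For $0\le t\le1$, generate $Y=f_t(Z)+\xi/2$, where $\xi$ is standard normal and independent of $(A,Z)$, and

$$f_t=\delta\{Q_1m-(1-t)Q_0Q_1m+G_t\}. \tag{S4}$$

The function $G_t$ is specified below. At the endpoints,

$$f_0=\delta\{E(Q_1m\mid Z_{-W_0})+G_0\},\qquad f_1-\delta m=\delta\{G_1-E(m\mid Z_{-W_1})\}.$$

For $i=0,1$, the union model therefore holds with $\beta=i\delta$ whenever $G_i$ does not depend on some $\gamma$ coordinates in $W_i$. Since $|m|\le1$, we also have $|f_t-\delta G_t|\le2\delta$.

If $N\le K^\epsilon$, take $G_t=0$. In Case B, a uniform $d$-set meets both pools with probability at most $\min(1,Mdv)^2$. In Case A, $\min(1,dv)\ge1/(2M)$. In either case $\|Q_0Q_1m\|^2\le C(1+N)I_\gamma$. The Kullback–Leibler divergence between the two samples is $2n\delta^2\|Q_0Q_1m\|^2=o(1)$, which proves $r_n\ge\delta/2$.

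From now on assume $N>K^\epsilon$.

### Step 2. Decomposition of the first stage

Let $\mathcal U$ be the family of sets $U\subseteq W$ that meet both pools. For $U\in\mathcal U$, put $j_i=|U\cap W_i|$, $j(U)=\max(j_0,j_1)$ and

$$m^U=\sum_{T\cap W=U}m_T\phi_T,\qquad\bar w(U)=\sum_{T\cap W=U}w_{|T|}\Big/\binom K{|T|}.$$

The $m^U$ are orthogonal and sum to $Q_0Q_1m$. Moreover $\|m^U\|^2\le B\bar w(U)$, and $\bar w(U)$ depends only on $|U|$. We claim that

$$I^+:=\sum_{U\in\mathcal U}\bar w(U)\min\{1,q^{-j(U)}/N\}\le CK^\epsilon I_\gamma. \tag{S5}$$

In Case A this follows from $\min(1,1/z)\le2/(1+z)$ and $v>1/(2M)$.

In Case B, let $T$ be a uniform $d$-set and $X_i=|T\cap W_i|$. The coefficient of $w_d$ in $I^+$ is

$$E\big[1(X_0X_1>0)\min\{1,q^{-\max(X_0,X_1)}/N\}\big].$$

For any fixed set $V$, we have $E\binom{|T\cap V|}r\le(|V|d/K)^r/r!$. We use this in two ranges.

Suppose $dv<1$, and put $X=X_0+X_1$. Since $q\ge1/2$, we have $1(X\ge2)q^{-X}\le4\sum_{r\ge2}\binom Xr$. The coefficient is thus at most $C(dv)^2/N\le C\lambda_d$.

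Suppose $dv\ge1$. If $e^{dv}\ge N$, then $\lambda_d\ge1/2$ and the coefficient is at most one. Otherwise the binomial expansion gives

$$Eq^{-X_i}\le\exp\{dvM/(M-1)\}\le K^\epsilon e^{dv}.$$

The coefficient is then at most $2K^\epsilon e^{dv}/N\le4K^\epsilon\lambda_d$. This proves (S5).

Let $D=\lfloor\log N/\log(1/q)\rfloor$, so that $D\le2M\log K$. Let $\mathcal U_*=\{U\in\mathcal U:j(U)\le D\}$. By (S5),

$$n\delta^2\sum_{U\in\mathcal U\setminus\mathcal U_*}\bar w(U)=o(1),\qquad n\delta^2\sum_{U\in\mathcal U}\bar w(U)\le n\delta^2NI^+=o(K). \tag{S6}$$

### Step 3. The prior

Choose a constant $\nu\in(0,1/6)$ such that $(1-3\nu)^{-4M\log K}\le K^\epsilon$. Put $q_0=(1-3\nu)q$, so that $(q/q_0)^{2D}\le K^\epsilon$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1-\nu]$ and zero on $[1,\infty)$. With $\Phi$ the normal distribution function, define for $0<a<1$

$$b_a(y)=\chi\{\Phi(y)/a\}\Big/\Big(a\int_0^1\chi\Big).$$

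For standard normal $y$, this has mean one, and its closed support has probability at most $a$. It is bounded by $1/\{(1-\nu)a\}$. The inequality $\Phi'\le C\Phi\{\log(e/\Phi)\}^{1/2}$ gives $|b_a'|\le Ca^{-1}\{\log(e/a)\}^{1/2}$.

Let $x=(x_{kr}:k\in W,\ 0\le r\le L)$ be standard normal. It is drawn once for the whole sample. Set

$$\omega_k=b_{(1-2\nu)q}(x_{k0}),\qquad\zeta_{kr}=b_{\nu q/L}(x_{kr})\quad(1\le r\le L).$$

Let $S$ be the set of $k$ for which some $x_{kr}$, $0\le r\le L$, lies in the closed support of the corresponding function. The events $k\in S$ are independent, each with probability at most $(1-\nu)q$. By Chernoff's inequality, the event

$$\mathcal G=\{|S\cap W_i|\le qJ\text{ for }i=0,1\}$$

has probability at least $1-2\exp(-cK^\epsilon)$.

Put $\omega_k^i=\omega_k$ for $k\in W_i$, and $\omega_k^i=1$ otherwise. For $U\in\mathcal U_*$, define

$$H_U^{ri}=\sum_{V\subseteq U,\ |V|\le\ell}\ \prod_{k\in V}(\zeta_{kr}-\omega_k^i)\prod_{k\in U\setminus V}\omega_k^i. \tag{S7}$$

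Without the restriction $|V|\le\ell$, this sum would equal $\prod_{k\in U}\zeta_{kr}$. Both $H_U^{ri}$ and its gradient vanish unless $U\cap W_i\subseteq S$.

There is a smooth path $(c_1(t),\dots,c_L(t))$, $0\le t\le1$, depending only on $L$, along which

$$t+\sum_rc_r(t)\quad\text{and}\quad\sum_rc_r(t)^j\quad(2\le j\le L)\quad\text{are constant}. \tag{S8}$$

Indeed, the map from $\mathbb R^L$ to the first $L$ power sums has a nonsingular Jacobian at $(1,\dots,L)$, by the Vandermonde determinant. The inverse function theorem gives such a path on some interval $[0,t_*]$. Replace $c_r(t)$ by $c_r(tt_*)/t_*$.

Now define

$$g_{t,U}=\sum_rc_r(t)\{(1-t)H_U^{r0}+tH_U^{r1}\},\qquad G_t=\sum_{U\in\mathcal U_*}g_{t,U}\,m^U .$$

The function $G_i$ does not depend on the coordinates in $W_i\setminus S$. On $\mathcal G$ there are at least $\gamma$ of these, as Step 1 requires.

We record two sets of bounds. The sum (S7) has at most $(2D+1)^\ell$ terms. A factor $\omega_k^i$ is bounded by $1/q_0$ if $k\in W_i$, and by one otherwise. Each of the at most $\ell$ centred factors is bounded by $C$ times the same quantity. Here we use that $k\notin W_i$ occurs only in Case B, where $q\ge1/2$. Differentiating a factor multiplies its bound by at most $\Lambda$.

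Since $q_0^{-D}\le K^{1+\epsilon}$, it follows that $|g_{t,U}|$, $|\dot g_{t,U}|$ and $|\nabla g_{t,U}|$ are at most $K^2$ for large $K$. For a direction $u$ with blocks $u_k\in\mathbb R^{L+1}$, it also follows that

$$(\nabla_uH_U^{ri})^2\le\Lambda\,q_0^{-2j_i}\,1(U\cap W_i\subseteq S)\sum_{k\in U}|u_k|^2. \tag{S9}$$

Next we use hypercontractivity (O'Donnell, 2014, Chapter 10). For $r\ge2$, a polynomial of degree $d$ in independent Bernoulli variables with means in $[1/B,1-1/B]$ has $L^r$ norm at most $C(r,B)^d$ times its $L^2$ norm. Given $Z_{-W}$, a sum $\sum_{U\in\mathcal U_*}z_Um^U$ has degree at most $2D$. Its conditional $L^2$ norm is at most $\max|z_U|$, because $|m|\le1$. Consequently, uniformly in $x$ and $t$,

$$G_t,\ \dot G_t\text{ and all }\partial G_t/\partial x_{kr}\text{ have }L^{2L+2}(P_Z)\text{ norm at most }K^C. \tag{S10}$$

We apply Theorem 2, conditionally on the sampled instruments $Z^{(1)},\dots,Z^{(n)}$, to

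$$\Theta_t(x)=\big(2f_t(Z^{(1)}),\dots,2f_t(Z^{(n)})\big).$$

### Step 4. The cumulants are almost constant

Since $EH_U^{ri}=1$, (S8) shows that $t+Eg_{t,U}$ is constant for $U\in\mathcal U_*$. By (S6),

$$E_Z|\dot\kappa_{1,t}|^2=4n\delta^2\sum_{U\in\mathcal U\setminus\mathcal U_*}\|m^U\|^2=o(1).$$

Let $2\le j\le L$. Call $(U_1,\dots,U_j)\in\mathcal U_*^j$ *good* if each set shares at most $\ell$ elements with the union of the others, and *bad* otherwise. For a good tuple, the joint cumulant of $g_{t,U_1},\dots,g_{t,U_j}$ equals that of the corresponding variables

$$g_{t,U}^\circ=\sum_rc_r(t)\prod_{k\in U}\zeta_{kr}.$$

To see this, note that $g_{t,U}-g_{t,U}^\circ$ is a linear combination of the terms omitted from (S7), each of which has $|V|>\ell$. In a good tuple, such a $V$ contains an index $k$ belonging to none of the other sets. The factor $\zeta_{kr}-\omega_k^i$ has mean zero and is independent of all remaining factors. Thus every joint moment of a subcollection is unchanged, and so is the cumulant.

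The arrays $(\prod_{k\in U}\zeta_{kr})_U$ are independent and identically distributed over $r$. The cumulant for a good tuple is therefore a constant multiple of $\sum_rc_r(t)^j$. By (S8), its derivative is zero.

For a bad tuple, the derivative of the cumulant is at most $CK^{2L}$ in absolute value. Given the sizes $(j_0,j_1)$, a uniformly chosen $U\in\mathcal U_*$ contains $\ell$ specified elements with probability at most $(D/J)^\ell$. The union of the other sets has at most $2LD$ elements. Since $\bar w$ is constant on each size class, (S6) gives

$$(4n\delta^2)^j\sum_{\rm bad}\prod_{i=1}^j\|m^{U_i}\|^2\le CK^L(2LD^2/J)^\ell\le\Lambda K^{-5L},$$

where we used $J\ge N>K^\epsilon$.

The entries of $\dot\kappa_{j,t}$ are indexed by $j$ observations. By orthogonality of the $m^U$, entries with distinct observations contribute at most $\Lambda K^{4L}K^{-5L}$ to $E_Z|\dot\kappa_{j,t}|^2$. There are at most $j^2n^{j-1}$ other entries. By (S10) and Hölder's inequality, each has second moment at most $\delta^{2j}K^C$, so together they contribute at most $R^C/n$. Hence

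$$\sup_tE_Z|\dot\kappa_{j,t}|=o(1)\qquad(1\le j\le L). \tag{S11}$$

### Step 5. The Jacobian is small

Fix $x\in\mathcal G$ and $k\in W$. Choose $U\in\mathcal U_*$ uniformly with given sizes $(j_0,j_1)$. Then

$$P(k\in U,\ U\cap W_i\subseteq S)\le(D/J)q^{j_i-1}\le Dq^{j_i}/N .$$

Combine this with (S9), (S5) and $(q/q_0)^{2D}\le K^\epsilon$. For every unit direction $u$,

$$4n\|\nabla_uf_t\|^2\le\Lambda\,n\delta^2K^\epsilon\sum_{U\in\mathcal U_*}\bar w(U)\frac{q^{-j(U)}}N\le\Lambda K^{-3\epsilon}\le K^{-2\epsilon}.$$

Outside $\mathcal G$ the left side is at most $K^5$, by (S6) and $|\nabla g_{t,U}|\le K^2$. Similarly, $4n\|\dot f_t\|^2\le K^5$ for all $x$.

It remains to pass from population to sample norms. For fixed $x$, the matrix $\nabla\Theta_t^{\mathsf T}\nabla\Theta_t$ has at most $K^2(L+1)^2$ entries. Each entry, and also $|\dot\Theta_t|^2$, is $4n\delta^2$ times a sample mean of independent variables. By (S10), these variables have $L^{L+1}$ norm at most $K^C$. The Marcinkiewicz–Zygmund inequality bounds the $L^{L+1}$ norm of the sum of all absolute deviations from the expectations by $R^Cn^{-1/2}\le1/K$.

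Since $P(\mathcal G^c)\le2\exp(-cK^\epsilon)$, we obtain, with $s=2L+2$,

$$\big(E_{x,Z}|\nabla\Theta_t|_{\rm op}^s\big)^{1/s}\le2K^{-\epsilon},\qquad\big(E_{x,Z}|\dot\Theta_t|^s\big)^{1/s}\le K^3. \tag{S12}$$

### Step 6. Conclusion

Average the inequality of Theorem 2 over the instruments, using Hölder's inequality for its last term. By (S11) and (S12), the two mixture laws of the full sample have total variation distance at most

$$o(1)+CK^{3-\epsilon L}=o(1).$$

Finally, clip $\delta G_i$ to $[-1/4,1/4]$ in (S4), and condition the prior on $\mathcal G$. Clipping introduces no dependence on further coordinates. By (S10), it alters the sample with probability at most $256\,n\delta^4EG_i^4\le R^C/n=o(1)$. Conditioning also changes each mixture by $o(1)$.

After these changes $|f_i|\le1/2$, so $E(Y^2\mid Z)\le1$. We have two priors supported on $\mathcal P_\gamma$, with $\beta=0$ and $\beta=\delta$ respectively, whose mixtures are at distance $o(1)$. If $r_n<\delta/2$, thresholding an estimator at $\delta/2$ would force this distance to be at least $0.9$. Hence $r_n\ge\delta/2$. $\blacksquare$

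## Proof of Corollary 1

Put $\varsigma^2=1-\rho^2$ and take $\rho>0$ without loss of generality. Fourier inversion gives

$$m=\frac12+\frac1{2\pi}\operatorname{Im}\int\{e^{it(\rho X-\tau)}-1\}e^{-\varsigma^2t^2/2}\frac{dt}t .$$

Because the instruments are binary, $e^{it\rho X}=\prod_k\{z_0(t)+z_1(t)\phi_{\{k\}}\}$, where $|z_0|^2+|z_1|^2=1$ and $|z_1|\le\rho|t|K^{-1/2}$.

The squared norm of the part of this product of order at least $d$ is a binomial tail probability, bounded by $\min(1,t^{2d}/d!)$. Minkowski's inequality, with the integral split at $t^2=d/4$, gives

$$\sum_{j\ge d}w_j\le Ce^{-cd}. \tag{S13}$$

This proves the assertion about $\mathcal V_\gamma$.

For $d\le C\log K$ and $|t|\le K^{1/12}$, Taylor expansion gives

$$z_1^dz_0^{K-d}=(it\rho K^{-1/2})^de^{-\rho^2t^2/2}\{1+O(K^{-1/4})\}.$$

By the bound on $z_1$, larger values of $|t|$ contribute $(\rho K^{-1/2})^dO(K^{-1})$ to $m_T$ when $|T|=d$. Let $\mathsf h_j=\mathrm{He}_j(\tau)/(j!)^{1/2}$. Using $\int|t|^j\Phi'(t)\,dt\le(j!)^{1/2}$, we obtain

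$$w_d=\{1+o(1)\}\,d^{-1}\rho^{2d}\{\mathsf h_{d-1}\Phi'(\tau)+O(K^{-1/4})\}^2,\qquad|\mathsf h_j\Phi'(\tau)|\le1 .$$

The recurrence $j^{1/2}\mathsf h_{j-1}=\tau\mathsf h_j-(j+1)^{1/2}\mathsf h_{j+1}$ and $\mathsf h_0=1$ imply

$$\max(|\mathsf h_j|,|\mathsf h_{j+1}|)\ge\prod_{i=1}^j\{1+(|\tau|+1)i^{-1/2}\}^{-1}\ge e^{-2(|\tau|+1)j^{1/2}}.$$

Thus, for $d\le C\log K$, we have $w_d\le C\rho^{2d}$ and $\max(w_d,w_{d+1})\ge K^{-o(1)}\rho^{2d}$. For fixed $d$, this maximum is bounded away from zero. In particular, the conditions of Theorem 1 hold with a fixed $B$, and $\operatorname{var}(m)$ is bounded below. It remains to evaluate $I_\gamma$.

In the first regime, $Np^d\le1$ for some fixed $d$, so $I_\gamma\asymp1$.

In the second regime, (S13) allows us to discard orders above $C\log K$. The remaining orders give

$$I_\gamma=K^{o(1)}\max_{d\ge1}\rho^{2d}\min(1,p_0^{-d}/K).$$

Up to constants, the maximum occurs at $d=1$ or at $d=\lceil\log K/\log(1/p_0)\rceil$. Hence $I_\gamma=K^{-\theta+o(1)}$.

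In the third regime, $\lambda_d\asymp d^2\gamma/K^2$ for $d\le K/\gamma$. By (S13), higher orders are negligible and $\sum_dd^2w_d\asymp1$. Hence $I_\gamma\asymp\gamma/K^2$. $\blacksquare$

## Proof of Proposition 2

The function $m-Em$ lies in the span of the $K$ orthonormal functions $\binom Kd^{-1/2}\sum_{|T|=d}\phi_T$. Estimate its coefficients by sample means on half of the data, and call the result $\hat m$. By Markov's inequality, with probability at least $0.99$,

$$\varrho:=\|\hat m-(m-Em)\|\le(CK/n)^{1/2}.$$

On the other half, form the confidence set based on (2) with $\hat m$ in place of $m$. If $\gamma>K/2$, intersect it with the set based on single instruments from the proof of Theorem 1(a), which does not involve $m$. Use $\eta=0.02$ for each set. Return the smallest point of the result, or zero if it is empty.

The proof of Theorem 1(a) shows that either the second set attains the required bound, or $\Delta\ge cI_\gamma$ for every pair. Consider the latter case. Since $\hat m$ satisfies Assumption 2, (S1) holds with $\hat\Delta=\langle\hat h_{\alpha\alpha'},\hat m\rangle$ in place of $\Delta$.

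As a function of the first stage, $\Delta^{1/2}$ is a seminorm dominated by $\|\cdot\|$. Also $\|\hat h_{\alpha\alpha'}\|^2\le\hat\Delta$. Therefore

$$\hat\Delta^{1/2}\ge\Delta^{1/2}-\varrho,\qquad\langle\hat h_{\alpha\alpha'},m\rangle\ge\hat\Delta-\varrho\hat\Delta^{1/2}.$$

For $n\ge CK/I_\gamma$ we have $\varrho\le\Delta^{1/2}/3$. Thus $\hat\Delta\ge4\Delta/9$ and $\langle\hat h_{\alpha\alpha'},m\rangle\ge\hat\Delta/2$. Proposition 1 completes the proof. $\blacksquare$
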